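# Sampling is Enough: Matching the Best Beam-Pruned Triangulation Without Finding It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference in large Bayesian networks is often performed on a junction tree whose improbable clique states are pruned as the evidence is read. The accuracy of this procedure depends on the triangulation, and the best triangulation depends on the probability tables and on the evidence. In this paper, we show that the search for it can be avoided at polynomial cost. Fix a topological order of a discrete network, and consider pruning every clique state whose surviving probability, given the evidence read so far, is below $p$. We give one sampling algorithm that runs in time polynomial in the input size, $1/p$ and $1/\varepsilon$. For every network and all evidence of positive probability, its total variation error exceeds the error of such pruning on the *best* triangulation by at most $\varepsilon$. The algorithm never constructs a triangulation. On average over evidence drawn from the model, it also matches every online pruning rule on every fixed triangulation, in time polynomial in the number of states the rule keeps. The polynomials have large degree.

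## 1 INTRODUCTION

The cost of junction tree inference is set by a triangulation of the moral graph. Bartels and Bilmes [1, 2] showed that with deterministic variables the best triangulation can have large cliques and lie beyond the reach of vertex elimination. They therefore proposed searching over all triangulations. Their two largest speech models remained too large for exact inference and called for pruning or sampling.

Pruning makes this search harder. A clique is now cheap when few of its states are *likely*, which cannot be read from the graph. The practical question is whether one can do as well as the best triangulation, with determinism, zeros, evidence and pruning all taken into account.

Earlier results do not answer this question. Triangulation algorithms such as [3] approximate a cost that depends only on the graph and the cardinalities. Causal treewidth [5] also accounts for which variables are deterministic. Jegelka and Bilmes [11] pose the search for separators of small state space or entropy as a cooperative cut problem. Marx [16] adapts decompositions to the data, but in time exponential in the number of variables. Pruned clique tables [12], sample-based junction trees [13] and AND/OR importance sampling [8] all begin from a given decomposition.

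In this paper, we answer the question for approximate inference, up to polynomial overhead. Let $\ell_H(e,p)$ be the posterior mass lost when evidence $e$ is read in a given topological order and the cliques of triangulation $H$ are pruned at threshold $p$ (Definition 3). We give an algorithm, polynomial in the input size, $1/p$ and $1/\varepsilon$, whose output distribution $\mu$ satisfies

$$\|\mu-P(\cdot\mid e)\|\;\le\;\min_H \ell_H(e,p)+\varepsilon .$$

The minimum is over all triangulations, minimal or not, and is taken after the evidence is known. Nothing is assumed about treewidth, positivity or correlation decay, and the evidence need not be typical of the model.

The algorithm combines two known moves. A population of partial assignments performs the backtracking walk of Sinclair and Jerrum [19]. Pairs of assignments also exchange the connected pieces on which they disagree, which is the cluster move of Houdayer [9] (see also [21, 22]). The guarantees we know for related methods need further assumptions: approximate values of partial assignments for backtracking [18, 19], high temperature for exchange dynamics [4], or bounded treewidth for Glauber dynamics [7].

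Our proof does not show that the chain mixes. It shows that the population nearly reaches its equilibrium share of everything the unknown junction tree retains, and that it cannot exceed its equilibrium total by much. The first step starts from the local stationarity principle of Liu et al. [15]. The second is the work inequality behind annealed importance sampling [10, 17].

Section 2 gives notation and standard facts. Section 3 defines pruned triangulations and compares them with state space. Section 4 describes the algorithm, and Section 5 analyzes it. Section 6 proves the main theorem and a complementary hardness result, and Section 7 concludes.

## 2 BACKGROUND

A **network** has finite-valued variables $v_1,\dots,v_n$ in topological order, and conditional probability tables with rational entries. Its description has $L$ bits. A **family** is a variable together with its parents. The **moral graph** $G$ joins any two variables that share a family. The **evidence** $e$ assigns values to the observed variables, and $P(e)>0$. We assume that coins of rational bias can be tossed exactly. Using fair bits instead adds an exponentially small error.

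Let $V_t=\{v_1,\dots,v_t\}$. For an assignment $y$ of $V_t$, let $k_t(y)$ be the table entry of $v_t$, or $0$ if $y$ contradicts the evidence at $v_t$. The **weight** $w(y)$ is the product of $k_1,\dots,k_t$, evaluated on the restrictions of $y$. **Level** $t$ is the set $X_t$ of assignments of $V_t$ with positive weight, and $X_0=\{\emptyset\}$. Put $Z_t=w(X_t)$ and $\pi_t=w/Z_t$. Thus $\pi_t$ is the distribution of $V_t$ given the evidence in $V_t$, the posterior is $\pi_n$, and

$$1=Z_0\ge Z_1\ge\dots\ge Z_n=P(e)\ge 2^{-L}.$$

A **triangulation** $H$ is a chordal supergraph of $G$ on the same vertices. By a **clique** we mean a maximal clique of $H$. There are at most $n$, every family lies in one, and they can be arranged in a **junction tree** [14]. The **separator** of a tree edge is the intersection of its two cliques, and may be empty. For an assignment $y$ of $V_t$ and a clique or separator $C$, the **state** $y_C$ is the restriction of $y$ to $C\cap V_t$.

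**Lemma 1.** *Let $q$ be a product of nonnegative functions of clique states, and let $q(y_C)$ denote its marginal sums. If $q(y)>0$, then $q(y)=\prod_C q(y_C)/\prod_S q(y_S)$, with one factor for each clique $C$ and one for the separator $S$ of each tree edge.* [14]

We write $\|\cdot\|$ for total variation distance and $D$ for relative entropy, with natural logarithms. A **block move** for a distribution $\Pi$ is defined by a partition of its space. It redraws the current point from $\Pi$ conditioned on the current block.

**Lemma 2.** *For distributions $\nu$ and $\Pi$:*

(a) *$D(\nu\|\Pi)\ge 2\|\nu-\Pi\|^2$.*

(b) *$\mathbb E_\nu f\le D(\nu\|\Pi)+\ln \mathbb E_\Pi \exp f$ for every function $f$.*

(c) *$D(\nu\|\Pi)=D(\nu K\|\Pi)+D(\nu\|\nu K)$ for every block move $K$ for $\Pi$.*

(d) *$\|\nu-\nu K_1\cdots K_r\|\le\sum_i\|\nu-\nu K_i\|$ for any Markov kernels $K_i$.*

The first three are Pinsker's inequality, the Gibbs variational inequality and the chain rule [6]. The last holds because kernels contract total variation.

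## 3 PRUNED TRIANGULATIONS

**Definition 3.** *The* **beam** *of $H$ at threshold $p\in(0,1]$ consists of sets $B_t\subseteq X_t$, with $B_0=\{\emptyset\}$. To form $B_t$, start with all extensions in $X_t$ of members of $B_{t-1}$. While the remaining assignments with some clique state have positive $\pi_t$-mass less than $p$, delete them. The* **loss** *is $\ell_H(e,p)=1-\pi_n(B_n)$.*

When $B_n$ is nonempty, the loss equals the total variation error of the pruned and renormalized junction tree.

**Lemma 4.** *Let $A_t\subseteq X_t$ be sets with $A_0=\{\emptyset\}$. Suppose that every member of $A_t$ extends a member of $A_{t-1}$, and that every clique state occurring in $A_t$ has $\pi_t$-mass at least $p$ within $A_t$. Then $A_t\subseteq B_t$ for all $t$.*

*Proof.* By induction, $A_t$ is present when the deletions at level $t$ begin. While it is present, none of its states can be deleted. □

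In particular, the order of deletions does not matter. An implementation would normally apply its threshold $p'$ relative to the mass it has kept. If it always keeps a fraction $\beta$ of the mass, Lemma 4 places its beam inside ours for $p=\beta p'$.

**Lemma 5.** *The beam has the following properties.*

(a) *The indicator of $B_t$ is a product of 0–1 functions of clique states.*

(b) *Each clique or separator state occurring in $B_t$ has weight at least $pZ_t$ within $B_t$. Hence each clique or separator has at most $1/p$ such states.*

(c) *If $x\in B_{t-1}$, the sum of $k_t(y)$ over the extensions $y$ of $x$ is at most $Z_t/(pZ_{t-1})$.*

*Proof.* The condition $k_t>0$ and each deletion concern a single clique, which gives (a). Part (b) holds for cliques by definition, and each separator lies in a clique. The sum in (c) depends only on the state of $x$ in a clique containing the family of $v_t$. Assignments with that state have weight at least $pZ_{t-1}$, and each contributes its weight times the sum to $Z_t$. □

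### 3.1 WHEN A THRESHOLD IS ENOUGH

On average, threshold pruning is as good as any other way of pruning online.

**Definition 6.** *An* **online rule with $s$ states** *consists of a fixed triangulation and, for each $t$, a list of at most $s$ clique states that depends only on the evidence in $V_t$. It discards an assignment if, at some level, one of its clique states is unlisted. Its* **error** *is the discarded posterior mass, averaged over evidence drawn from the network.*

A triangulation of state space $s$ in the sense of [1, Definition 12] gives a rule with $s$ states and error $0$, by listing the states of positive weight. Zero compression and keeping the $s$ currently most likely states are also online rules.

**Lemma 7.** *If an online rule on $H$ has $s$ states and error $\eta$, then $\mathbb E_e\,\ell_H(e,p)\le\eta+nsp$.*

*Proof.* Form sets $A_t$ as in Definition 3, but at each level first delete the assignments with an unlisted state. By Lemma 4, $A_n\subseteq B_n$. The threshold deletions at level $t$ remove at most $s$ states, and hence $\pi_t$-mass at most $sp$. The removed set depends only on the evidence in $V_t$.

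Draw $x$ from the network and let $e$ be its observed part. Given the evidence in $V_t$, the restriction of $x$ to $V_t$ has distribution $\pi_t$. So $x$ is removed by a threshold deletion with probability at most $nsp$, and by a list with probability at most $\eta$. Finally, $\Pr[x\notin A_n]=\mathbb E_e[1-\pi_n(A_n)]$. □

### 3.2 STATE SPACE IS NOT ENOUGH

A beam can be exponentially smaller than the number of nonzero states of every triangulation. Take $k\ge2$ uniform bits $b_1,\dots,b_k$. For each pair $i<j$ in turn, append four variables:

- a uniform on/off switch;
- an observed reading of the switch, wrong with probability $\alpha\in(0,1/(4k^2)]$;
- a deterministic gate $g_{ij}$, equal to $b_i$ if the switch is on and blank otherwise;
- an observed binary child of $g_{ij}$ and $b_j$, uniform if the gate is blank, and with table entries in $[1/3,2/3]$ otherwise.

**Theorem 8.** *For any evidence on this network, every triangulation has a clique with at least $2^k$ states of positive posterior probability. If the pairs read as on form a graph $\Gamma$ of maximum degree at most $3$ and treewidth $\tau$, then some $H$ has $\ell_H(e,p)\le2\alpha k^2$ for $p=9^{-(\tau+1)}/4$.*

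*Proof.* The $k$ sets $\{b_i\}\cup\{g_{ij}:j>i\}$ are connected and pairwise adjacent in $G$. By the Helly property of subtrees, one clique meets them all. When all switches are on, its state determines all $k$ bits.

For the second claim, take a tree decomposition of $\Gamma$ of width $\tau$. For each edge $ij$ of $\Gamma$, put $g_{ij}$ in one bag containing $b_i$ and $b_j$. Put all remaining variables in every bag, and complete the bags to obtain $H$.

Let $A_t$ consist of the assignments in $X_t$ whose switches agree with $\Gamma$. Given the bits, a switch that has been read disagrees with its reading with probability at most $4\alpha$. At most one switch is still unread. Hence $\pi_t(A_t)\ge1/4$ and $\pi_n(A_n)\ge1-2\alpha k^2$. Within $A_t$, a clique state is determined by at most $\tau+1$ bits, and each value of a bit has probability at least $1/9$ given the other bits. Lemma 4 now applies. □

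Here the triangulation was chosen from the evidence, which is itself very atypical of the model.

## 4 METHODS

Take $1/p$ and $1/\varepsilon$ to be positive integers, and set

$$\gamma=\frac{\varepsilon p}{100},\qquad a=\frac{\gamma^3p}{16n},\qquad N=\left\lceil\frac{2^{15}n^7}{\gamma^5a^4p^5}\right\rceil .$$

Let $J$ be the least integer with $(1+\gamma)^{-J}\le\gamma$, and put $\theta_j=(1+\gamma)^{j-J}$. Then $J\le2/\gamma^2$, $\theta_0\ge\gamma/2$, and $\gamma\sum_{j<J}\theta_j=1-\theta_0\ge1-\gamma$.

### 4.1 WALKERS AND MOVES

Fix a top level $m\le n$ and positive numbers $z_1,\dots,z_m$. Write $\lambda_t=z_tZ_t$ and $\Lambda=\sum_{t=1}^m\lambda_t$. A **walker** holds an assignment from one of the levels $0,\dots,m$. For $\theta\in(0,1]$, define

$$\rho_\theta(\emptyset)=\frac1{1+\theta\Lambda},\qquad \rho_\theta(y)=\frac{\theta z_tw(y)}{1+\theta\Lambda}\quad(y\in X_t,\ t\ge1).$$

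If $y\in X_t$ extends $x\in X_{t-1}$, put $r(y)=\rho_\theta(y)/\rho_\theta(x)$. This ratio is computed from $k_t(y)$, $\theta$ and the numbers $z$.

A **population** consists of $N$ walkers, with reference distribution $\Pi_\theta=\rho_\theta^{\otimes N}$. There are two kinds of move.

**Step$(i,t)$**, for $1\le t\le m$. If walker $i$ is at level $t-1$ or $t$, let $x$ be its restriction to $V_{t-1}$. Replace it by $x$ with probability proportional to $1$, or by an extension $y\in X_t$ with probability proportional to $r(y)$. Otherwise do nothing.

**Exchange$(i,i')$**, for $i<i'$. If the two walkers are at the same level, take the subgraph of $G$ induced by the variables on which they disagree. Independently for each connected component, swap their values on it with probability $1/2$. Otherwise do nothing.

Both are block moves for $\Pi_\theta$. This is immediate for a step. An exchange preserves the set of disagreements. Each family meets at most one component, so the two table entries of that family are either kept or swapped. All outcomes therefore have the same probability under $\Pi_\theta$. There are at most $N^2$ moves in total.

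A **trial** starts with every walker at $\emptyset$ and runs phases $j=0,\dots,J-1$. Phase $j$ uses $\theta=\theta_j$. It draws a length uniformly from $\{0,\dots,N^7-1\}$ and performs that many uniformly chosen moves. The trial returns the assignment held by a uniformly chosen walker at the end of a uniformly chosen phase. For a set $E$ of assignments, put

$$h(E)=2J\cdot\Pr[\text{a trial returns a member of }E].$$

### 4.2 THE ALGORITHM

The numbers $z_t$ are found one level at a time.

1. For $m=1,\dots,n$, try $Y=1,\frac12,\dots,2^{-L}$ in turn:
   - Set $z_m=\gamma/(2Y)$, and $z_t=\gamma^3/(2nY_t)$ for $t<m$.
   - From repeated trials, compute an estimate $\hat h$ of $h(X_m)$ with additive error $\gamma^2$.
   - If $\hat h\ge p/4$, set $Y_m=Y$ and go to the next $m$.
2. Output $\hat Z=\hat hY_n$, using the last estimate.
3. With the last numbers $z$, run up to $\lceil(18J/p^2)\ln(4/\varepsilon)\rceil$ new trials. Output the first result that lies in $X_n$.

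The algorithm reports failure if it runs out of values of $Y$ or of trials. By Hoeffding's inequality, polynomially many trials make all the estimates accurate with probability at least $1-\varepsilon/4$. The running time is always polynomial in $L$, $1/p$ and $1/\varepsilon$.

## 5 ANALYSIS

Throughout this section, assume $\Lambda\le\gamma$. Let $\nu_j$ be the distribution of the population at the end of phase $j$, and let $\mu_j$ be that of a uniformly chosen walker. Then $h=2\sum_j\mu_j$.

### 5.1 AN UPPER BOUND

**Lemma 9.** *At all times during phase $j$, the distribution of the population has relative entropy at most $N\Lambda$ with respect to $\Pi_{\theta_j}$. Moreover, $\gamma\sum_j\mu_j(X_m)\le(1+\gamma)\Lambda$.*

*Proof.* The initial relative entropy is $N\ln(1+\theta_0\Lambda)$. By Lemma 2(c) and convexity, it does not increase during a phase. Changing the reference distribution gives

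$$D(\nu_j\|\Pi_{\theta_{j+1}})=D(\nu_j\|\Pi_{\theta_j})+N\ln\frac{1+\theta_{j+1}\Lambda}{1+\theta_j\Lambda}-N\bigl(1-\mu_j(\emptyset)\bigr)\ln(1+\gamma).$$

The middle terms telescope, which proves the first claim. Summing over all phases, with $\theta_J=1$,

$$0\le D(\nu_{J-1}\|\Pi_1)\le N\ln(1+\Lambda)-N\ln(1+\gamma)\sum_j\bigl(1-\mu_j(\emptyset)\bigr).$$

The second claim follows from $\ln(1+\gamma)\ge\gamma/(1+\gamma)$. □

### 5.2 REASSEMBLY

The next lemma is the local stationarity argument of [15], applied to block moves.

**Lemma 10.** *For each $j$, $\sum_K\|\nu_j-\nu_jK\|\le1/N$, where $K$ ranges over the moves of phase $j$.*

*Proof.* Let $\nu^{(l)}$ be the distribution after $l$ random moves of the phase. By convexity and Lemma 2(a, c), the next move lowers the relative entropy by at least twice the average over $K$ of $\|\nu^{(l)}-\nu^{(l)}K\|^2$. The total decrease is at most $N$ by Lemma 9. So the average of these squares over $K$ and $l<N^7$ is at most $N^{-6}$, and the average distance is at most $N^{-3}$. Since $\nu_j$ is the average of the $\nu^{(l)}$ and there are at most $N^2$ moves, the claim follows. □

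Now fix any triangulation, a rooted junction tree for it, and its beam. They are used only in the analysis.

Given a population, let $c_t(\sigma)$ count the walkers that lie in $B_t$ and have the clique or separator state $\sigma$. Define

$$\Phi_t(y)=\frac{\prod_Cc_t(y_C)}{\prod_Sc_t(y_S)},$$

with value $0$ if the numerator vanishes. This is a product of functions of clique states, and it is supported on $B_t$ by Lemma 5(a). Note that $\Phi_0(\emptyset)=N_0$, the number of walkers at level $0$.

For a tree edge with separator $S$, let $U$ be the set of variables outside $S$ that occur below the edge. To **shuffle** the edge, group the walkers in $B_t$ by their state on $S$, and permute their values on $U$ uniformly within each group. By Lemma 5(a), they remain in $B_t$. To **reassemble** level $t$, shuffle every edge, from the leaves upward.

**Lemma 11.** *Reassembly of level $t$ has the following properties.*

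(a) *It changes $\nu_j$ by at most $2(n-1)/N$ in total variation.*

(b) *Applied to any population, it preserves $\Phi_t$, and the expected number of walkers that afterwards hold $y\in B_t$ is $\Phi_t(y)$.*

(c) *Applied to any population, and for any $g:B_t\to[0,R]$, the sum of $g$ over the resulting walkers in $B_t$ has variance at most $4nNR^2$.*

*Proof.* (a) Fix an edge and write $\nu=\nu_j$. Let $T_{ii'}$ swap the values of walkers $i$ and $i'$ on $U$ if both lie in $B_t$ and agree on $S$, and do nothing otherwise. This map is an involution.

Since $S$ separates $U$ from the remaining variables, $T_{ii'}$ swaps a union of disagreement components. It therefore permutes each block of $K=\mathrm{Exchange}(i,i')$. The distribution $\nu K$ is uniform on each block, so it is invariant under $T_{ii'}$. Hence

$$\|\nu-\nu T_{ii'}\|\le2\|\nu-\nu K\|.$$

Partition the populations into cells, according to which walkers lie in $B_t$ and what their states on $S$ are. Every $T_{ii'}$ preserves the cells. On one cell, a shuffle is a mixture of permutations, and each permutation is a product of distinct swaps $T_{ii'}$. Apply the triangle inequality to the restriction of $\nu$ to each cell, and sum over cells. This shows that the shuffle changes $\nu$ by at most $\sum_{i<i'}\|\nu-\nu T_{ii'}\|$, which is at most $2/N$ by Lemma 10. Lemma 2(d) now gives (a).

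(b) Shuffles preserve all the counts $c_t$. Because edges are taken from the leaves upward, the groups at each edge are those of the original population. Reassembly can therefore be described by independent uniform group-preserving permutations $\varphi$, one for each edge. New walker $i$ takes its root state from old walker $i$. If it takes its state in a clique from old walker $i'$, it takes its state in a child clique from old walker $\varphi(i')$.

There are $\prod_Cc_t(y_C)$ ways to choose, for every clique, an old walker with the state $y_C$. Each choice is realized with probability $\prod_S1/c_t(y_S)$.

(c) Reveal the values of the permutations one at a time. There are at most $nN$ of them. Two outcomes of the next value can be coupled so that the completed permutations differ by one transposition. For each clique, the map from new walkers to old walkers in (b) is a bijection, so a transposition changes at most two new walkers. The martingale of conditional expectations of the sum thus has increments of size at most $2R$. □

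### 5.3 A LOWER BOUND

We now show that the population covers the beam, whatever the walkers outside the beam do.

**Lemma 12.** *Suppose $\lambda_t\ge a$ for $1\le t\le m$. Then every $E\subseteq B_m$ satisfies*

$$\gamma\sum_j\mu_j(E)\ \ge\ \lambda_m\bigl(\pi_m(E)-10\gamma\bigr).$$

*Proof.* Fix a phase $j$, and put

$$\theta=\theta_j,\qquad R=\frac1{ap},\qquad\delta=\frac\gamma{2n^2},\qquad\Delta=\frac{\delta\gamma apN}8 .$$

*Balance between levels.* Let $1\le t\le m$, and let $\sigma$ be a clique or separator state occurring in $B_t$. For $x\in X_{t-1}$, let $g(x)$ be the sum of $r(y)$ over the extensions $y\in B_t$ of $x$ that have state $\sigma$. This function vanishes outside $B_{t-1}$. By Lemma 5(c), with $\lambda_0=1$, it is at most $\lambda_t/(p\lambda_{t-1})\le R$.

Let $W$ be the sum of $g$ over the walkers at level $t-1$. Consider the two inequalities

$$|c_t(\sigma)-W|\le\frac\Delta2,\qquad\Bigl|W-\sum_x\Phi_{t-1}(x)g(x)\Bigr|\le\frac\Delta2.\tag{1}$$

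Start from any population and apply Step$(i,t)$ for every $i$. The walkers then contribute independently to $c_t(\sigma)-W$, each by at most $R$ in absolute value. A walker that steps from restriction $x$ and ends at $x$ with probability $u$ contributes $ug(x)$ in expectation to each of $c_t(\sigma)$ and $W$. So the difference has mean zero. By Chebyshev's inequality, the first inequality in (1) then fails with probability at most $4NR^2/\Delta^2$.

If instead we reassemble level $t-1$, Lemma 11(b, c) shows that the second inequality fails with probability at most $16nNR^2/\Delta^2$.

The steps change $\nu_j$ by at most $1/N$, by Lemmas 10 and 2(d). The reassembly changes it by at most $2(n-1)/N$. Each of these errors is paid once per level. There are at most $2n^2/p$ pairs $(t,\sigma)$. Under $\nu_j$ itself, all the inequalities (1) therefore hold except with probability

$$\frac{2n^2}p\cdot\frac{20nNR^2}{\Delta^2}+\frac{2n^2}N=\frac{10240\,n^7}{\gamma^4a^4p^5N}+\frac{2n^2}N\le\gamma .$$

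*Propagation from level $0$.* Call a population good if all the inequalities (1) hold and $N_0\ge N/2$. We claim that a good population satisfies

$$\Phi_t(y)\ \ge\ (1-\delta)^{2nt}\,N_0\,\frac{\rho_\theta(y)}{\rho_\theta(\emptyset)}\qquad(y\in B_t).\tag{2}$$

Note that $(1-\delta)^{2nt}\ge1-\gamma\ge1/2$. The claim is an equality for $t=0$. Assume it for $t-1$. For $y\in B_t$ with restriction $x$ to $V_{t-1}$, put $q(y)=\Phi_{t-1}(x)r(y)$, and put $q=0$ outside $B_t$. Then

$$q(y)\ge(1-\delta)^{2n(t-1)}N_0\,\theta z_tw(y)\qquad(y\in B_t).$$

By Lemma 5(b), each state $\sigma$ occurring in $B_t$ has

$$q(\sigma)\ \ge\ \tfrac14N\theta\lambda_tp\ \ge\ \Delta/\delta .$$

The sum over $x$ in (1) is exactly $q(\sigma)$. Hence $|c_t(\sigma)-q(\sigma)|\le\delta q(\sigma)$. By Lemma 5(a), $q$ is a product of functions of clique states, so Lemma 1 gives

$$\Phi_t(y)\ \ge\ \frac{(1-\delta)^n}{(1+\delta)^n}\cdot\frac{\prod_Cq(y_C)}{\prod_Sq(y_S)}\ \ge\ (1-\delta)^{2n}q(y).$$

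This proves (2). Because Lemma 1 is an identity, the error inherited from earlier levels is not amplified.

*Averaging.* Under $\Pi_\theta$, each walker is independently above level $0$ with probability at most $\Lambda$. Lemmas 2(b) and 9 therefore give

$$\mathbb E_{\nu_j}[N-N_0]\le N\Lambda+2N\Lambda\le3\gamma N.$$

Since $N_0\mathbf 1[N_0\ge N/2]\ge2N_0-N$, it follows that $\mathbb E_{\nu_j}\bigl[N_0\mathbf 1[\text{good}]\bigr]\ge(1-7\gamma)N$. With (2), this gives

$$\frac1N\,\mathbb E_{\nu_j}\sum_{y\in E}\Phi_m(y)\ \ge\ (1-8\gamma)\,\theta_j\lambda_m\pi_m(E).$$

By Lemma 11(b), the left side is the probability that a random walker lies in $E$ after level $m$ is reassembled. By Lemma 11(a), it is at most $\mu_j(E)+2n/N$. Multiply by $\gamma$ and sum over $j$. The lemma follows from $\gamma\sum_j\theta_j\ge1-\gamma$ and $2nJ/N\le a\le\lambda_m$. □

## 6 RESULTS

**Theorem 13.** *For every network with a given topological order, and all evidence with $P(e)>0$, the algorithm of Section 4.2 runs in time polynomial in $L$, $1/p$ and $1/\varepsilon$. Let $\ell=\min_H\ell_H(e,p)$, the minimum over all triangulations.*

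(a) *The distribution of the output assignment, with failure counted as an extra outcome, is within $\ell+\varepsilon$ of $P(\cdot\mid e)$ in total variation.*

(b) *If $\ell<1$, then with probability at least $1-\varepsilon$,*

$$(1-\varepsilon)(1-\ell)\,P(e)\ \le\ \hat Z\ \le\ (1+\varepsilon)\,P(e).$$

*Proof.* There is nothing to prove if $\ell=1$. Otherwise fix a triangulation attaining the minimum. Every $B_m$ is nonempty, so $\pi_m(B_m)\ge p$. Assume that all the estimates $\hat h$ are accurate, which has probability at least $1-\varepsilon/4$.

We show by induction on $m$ that $Z_m\le Y_m\le8Z_m/p$. Consider a value $Y\ge Z_m$, and put $\zeta=Z_m/Y$. Then $\lambda_m=\gamma\zeta/2$, and $a\le\lambda_t\le\gamma^3/(2n)$ for $t<m$. So $\Lambda\le\frac\gamma2(\zeta+\gamma^2)\le\gamma$, and Lemma 9 gives

$$h(X_m)\le(1+\gamma)(\zeta+\gamma^2).\tag{3}$$

If $\zeta\ge p/8$, then $\lambda_m\ge a$, and Lemma 12 gives

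$$h(E)\ge\zeta\bigl(\pi_m(E)-10\gamma\bigr)\qquad(E\subseteq B_m).\tag{4}$$

If $\zeta\ge1/2$, then (4) gives $h(X_m)\ge0.45p$, and $Y$ is accepted. Thus $Y$ is halved only when $Y>2Z_m$. It never falls below $Z_m\ge2^{-L}$, so some value is accepted. By (3), an accepted value has $\zeta\ge p/8$. This completes the induction.

Now take the value accepted for $m=n$. Since $\gamma^2\le\gamma\zeta$, inequality (3) gives $h(X_n)\le(1+3\gamma)\zeta$. Together with (4), this yields

$$(1-\ell-11\gamma)Z_n\le\hat Z\le(1+4\gamma)Z_n .$$

Part (b) follows because $11\gamma\le\varepsilon p\le\varepsilon(1-\ell)$.

By (4), a trial returns a member of $X_n$ with probability $h(X_n)/(2J)\ge p^2/(18J)$. So step 3 fails with probability at most $\varepsilon/4$. When it succeeds, its output has distribution $\mu=h/h(X_n)$ on $X_n$. For every $E\subseteq X_n$,

$$\mu(E)\ \ge\ \frac{\pi_n(E\cap B_n)-10\gamma}{1+3\gamma}\ \ge\ \pi_n(E)-\ell-13\gamma .$$

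Adding the two failure probabilities proves (a). □

**Corollary 14.** *Suppose that some triangulation admits an online rule with $s$ states and error $\eta$. Given only the network, the evidence, $s$ and $\varepsilon$, one can sample in time polynomial in $L$, $s$ and $1/\varepsilon$ with total variation error at most $\eta+\varepsilon$, on average over evidence drawn from the network.*

*Proof.* Apply Theorem 13 with threshold $\varepsilon/(2ns)$ and accuracy $\varepsilon/2$, and use Lemma 7. □

In particular, one may take $\eta=0$ and let $s$ bound the optimal state space over all triangulations, the quantity that [1] set out to minimize.

### 6.1 COMPLEXITY OF PRUNING WITH HINDSIGHT

Definition 3 judges a state by the evidence read so far. It cannot be replaced by a definition that judges states by the final posterior.

**Theorem 15.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation $1/2$ of the posterior on all inputs where some triangulation has a single state per clique carrying the whole posterior mass.*

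*Proof.* Given a Boolean formula, take uniform input bits, evaluate the formula with deterministic gates, and observe that the output is true. If the formula has exactly one satisfying assignment, the posterior is a point mass, so every triangulation qualifies. The sampler would find that assignment with probability at least $1/2$. By the theorem of Valiant and Vazirani [20], this implies $\mathrm{NP}=\mathrm{RP}$. □

## 7 CONCLUSION

This paper gave a sampler that is as accurate, up to $\varepsilon$, as threshold pruning in a given topological order on the best of all triangulations. Its running time is polynomial in the input size and the inverses of the threshold and of $\varepsilon$. It gains the benefit of non-minimal and evidence-specific triangulations without searching for one, because cluster exchanges include the swaps of every junction tree at once.

The result establishes polynomial time only. The degree obtained here is far too large for practical use, and we have run no experiments. We also did not settle whether inference for *arbitrary* evidence is possible in time polynomial in the number of nonzero clique states of the best triangulation. Theorem 13 does not imply this, since a state can be exponentially unlikely at one level and dominate at a later one.

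## References

[1] C. D. Bartels and J. A. Bilmes. Elimination is not enough: Non-minimal triangulations for graphical models. Technical Report UWEETR-2004-0010, University of Washington, 2004.

[2] C. D. Bartels and J. A. Bilmes. Non-minimal triangulations for mixed stochastic/deterministic graphical models. In *Proc. UAI*, 2006.

[3] A. Becker and D. Geiger. A sufficiently fast algorithm for finding close to optimal junction trees. In *Proc. UAI*, 1996.

[4] P. Caputo and A. Sinclair. Nonlinear dynamics for the Ising model. arXiv:2305.18788, 2023.

[5] Y. Chen and A. Darwiche. On the definition and computation of causal treewidth. In *Proc. UAI*, 2022.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[7] D. Eppstein and D. Frishberg. Rapid mixing for the hardcore Glauber dynamics and other Markov chains in bounded-treewidth graphs. arXiv:2111.03898, 2021.

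[8] V. Gogate and R. Dechter. AND/OR importance sampling. In *Proc. UAI*, 2008.

[9] J. Houdayer. A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *Eur. Phys. J. B*, 22:479–484, 2001.

[10] C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 78:2690–2693, 1997.

[11] S. Jegelka and J. Bilmes. Graph cuts with interacting edge costs: Examples, approximations, and algorithms. arXiv:1402.0240, 2014.

[12] F. Jensen and S. K. Andersen. Approximations in Bayesian belief universes for knowledge-based systems. In *Proc. UAI*, 1990.

[13] D. Koller, U. Lerner, and D. Anguelov. A general algorithm for approximate inference and its application to hybrid Bayes nets. In *Proc. UAI*, 1999.

[14] S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[15] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. In *Proc. FOCS*, 2024.

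[16] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM*, 60(6), 2013.

[17] R. M. Neal. Annealed importance sampling. *Statistics and Computing*, 11:125–139, 2001.

[18] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[19] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82:93–133, 1989.

[20] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[21] A. Vandenbroucque, E. I. Rodríguez Chiacchio, and E. Munro. The Houdayer algorithm: Overview, extensions, and applications. arXiv:2211.11556, 2022.

[22] Z. Zhu, A. J. Ochoa, and H. G. Katzgraber. Efficient cluster algorithm for spin glasses in any space dimension. *Phys. Rev. Lett.*, 115:077201, 2015.
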